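\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\kk}{{\bf k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[How much easier is testing a tree?]{Phylogenetic sequencing complexity: How much more data does it take to find a tree than to test it?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An evolutionary tree on $n$ species can be inferred from sequence data, or it can be proposed in advance and checked against the data. We ask how far apart the costs of these tasks can be when species may be sequenced to different lengths, and we prove that the gap can be polynomial. For every irreducible reversible finite-state model and every $\beta<\frac12$, there is a family of trees, with two fixed and sufficiently large edge lengths, whose members can be tested with $O(\log n)$ sites per species on average, while even an adaptive reconstruction method needs $n^{\beta}$ sites per species. For symmetric models with bounded, discretized edge lengths we prove a nearly matching converse: a tree that can be tested with $M$ nucleotides, allotted in advance, can be found adaptively with $O(M\sqrt n\log n)$. In the same setting, if all sequences have equal length, the gap is at most of order $\sqrt{\log n}$, and this order is attained beyond the threshold for ancestral reconstruction. For symmetric models we also determine, up to a constant factor, the sequence length needed to test each individual tree with given edge lengths in a fixed interval.
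\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic study often starts from a tree that has already been proposed, and collects sequences in order to confirm or refute it. Steel, Sz\'ekely and Mossel \cite{ssm} asked whether this takes less data than finding the tree from nothing, a question that they likened to $P$ versus $NP$. For the infinite-state random cluster model with short edges, they showed that a bounded number of characters suffices for testing. For finite-state models they showed that a test needs at least order $\log n$ sites, where $n$ is the number of taxa.

For the two-state symmetric model with discretized edge lengths below a critical value, order $\log n$ sites also suffice for reconstruction \cite{dmr}; see \cite{mhr, mrs, rs} for other methods and models. In that range, then, the candidate tree saves only a constant factor. Above the critical value, reconstruction can need polynomially many sites \cite{mos, mrs}, and \cite{ssm} left the cost of testing there as an open problem. Later work on testing has treated a pair of given trees \cite{rs}, closeness of leaf distributions in total variation \cite{kddc}, and queries to quartets or covariances \cite{lin, bclz}.

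In this paper we show that testing can be far cheaper than reconstruction for finite-state models too. We make the comparison tree by tree, and we count the total amount of sequence, allowing some taxa to be sequenced further than others. How to allocate sequencing is a familiar question of experimental design \cite{sr}, and a candidate tree tells us where the effort is needed. To confirm the position of a clade with a weak ancestral signal, we need long sequences only for that clade and a few proposed relatives. To discover its position, we must compare the clade with every lineage to which it might be attached.

This leads to a polynomial gap for every irreducible reversible model with sufficiently long edges: $O(\log n)$ sites per taxon for testing, against nearly $\sqrt n$ for reconstruction (Theorem~\ref{gap}). Our other results concern the symmetric models, which include the Jukes--Cantor model. For these, a polynomial gap appears as soon as edge lengths may exceed the threshold for ancestral reconstruction (Theorem~\ref{threshold}). Conversely, with bounded and discretized edge lengths, finding a tree never costs more than $O(\sqrt n\log n)$ times as much as testing it with sequence lengths fixed in advance (Theorem~\ref{converse}). For sequences of equal length the corresponding factor is $O(\sqrt{\log n})$, and this is sharp. Along the way we obtain a formula for the sequence length needed to test any tree with given edge lengths in a fixed interval (Theorem~\ref{formula}). For symmetric models, this answers the open problem just mentioned.

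In the next section we define the two tasks and the measure of ancestral signal that governs them. Section~\ref{results} contains the results above. It also shows that, for symmetric models below the threshold, a sequential test needs only $O(1)$ sites per taxon. We end with some remaining questions.

\section{Testing versus reconstructing when sequence lengths vary}

A {\em tree} is a binary phylogenetic tree $\T$ on $X=\{1,\ldots,n\}$, $n\geq4$, with positive edge lengths; see \cite{sem} for standard terminology. We write $d(x,y)$ for the distance between two points of $\T$. The {\em span} of $A\subseteq X$ is the smallest subtree containing $A$, and $\T|A$ is obtained from it by suppressing vertices of degree two.

For bookkeeping, we root $\T$ at the midpoint of any one edge. A {\em node} is a vertex or the root, and the two halves of the root edge count as edges when we measure depth. The {\em clade} $L_v$ is the set of leaves at or below $v$.

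Sites evolve independently on $\T$ under a stationary Markov process on $q\geq2$ states. Its rate matrix $R$ is irreducible and reversible, with equilibrium distribution $\pi$, and is scaled so that its largest nonzero eigenvalue is $-1$. We write $\sigma_x$ for the state at the point $x$, and $\sigma_A$ for the states at a set $A$ of leaves. In the {\em symmetric model}, a state is retained along an edge of length $l$ with probability $e^{-l}$, and is otherwise redrawn uniformly.

Fix $0<f\leq g$ and $0<\epsilon<\frac12$. The letters $C$ and $\kappa$ denote large and small positive constants, which depend only on $R,f,g,\epsilon$ and may change from line to line. We write $\asymp$ for equality up to such factors. Logarithms are natural.

\subsection{Definitions: Designs, sequential procedures and accuracy}

A {\em design} is a list $\kk=(k_x:x\in X)$ of positive integers. It reveals the first $k_x$ sites of each taxon $x$, and its {\em size} is $\sum_xk_x$.

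A {\em test} of $\T$ is a possibly randomized rule with two properties.
\begin{itemize}
\item It returns `true' with probability at least $1-\epsilon$ on data generated by $\T$ with its given edge lengths.
\item It returns `false' with probability at least $1-\epsilon$ on data generated by any tree of a different topology, with any positive edge lengths.
\end{itemize}
A design {\em tests} $\T$ if some test of $\T$ uses only the data that the design reveals. Let $k_{\rm test}(\T)$ be the least $k$ for which the constant design $k_x\equiv k$ tests $\T$.

A {\em sequential} procedure repeatedly chooses a taxon, in the light of everything it has seen, and reads the next unread site of that taxon. It has {\em budget} $M$ if it never reads more than $M$ states in total. A reconstruction method is {\em accurate} on a family of trees if, for each member, it returns the correct topology with probability at least $1-\epsilon$.

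In our separating examples the topology determines the edge lengths, as in the simply-parameterized setting of \cite{ssm}. In the converse, supplying edge lengths to the test only makes the result stronger.

\subsection{Ancestral information}

For functions on the state space put $\ip{U}{V}=\sum_s\pi_sU(s)V(s)$, with norm $|\cdot|$. Let $\xi_s={\bf 1}_{\{s\}}/\pi_s-1$. For a set $A$ of leaves and a point $x$, define
$$Y_{A,x}=\EE(\xi_{\sigma_x}\mid\sigma_A),\qquad c(A,x)=\EE|Y_{A,x}|^2 .$$
Thus $c(A,x)$ is the $\chi^2$ information that $A$ carries about the state at $x$. It can only increase when $A$ is enlarged. We abbreviate $c(L_v,v)$ to $c(v)$.

The vector $Y_{A,x}$ is bounded, has expectation zero, and is orthogonal to the constant functions. By Bayes' rule, $1+Y_{A,x}(s)=\PP(\sigma_A\mid\sigma_x=s)/\PP(\sigma_A)$. Hence, if $y$ lies on every path from $x$ to $A$,
\begin{equation}\label{transport}
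Y_{A,x}=\exp(R\,d(x,y))\,Y_{A,y}.
\end{equation}
If $x$ separates $A$ from $B$, put $U=Y_{A,x}$, $V=Y_{B,x}$ and $w=\ip UV$. Then conditional independence gives
\begin{equation}\label{combine}
\frac{\PP(\sigma_A,\sigma_B)}{\PP(\sigma_A)\PP(\sigma_B)}=1+w,\qquad
Y_{A\cup B,x}=\frac{U+V+UV-w}{1+w},
\end{equation}
where $UV$ is the pointwise product.

\begin{lemma}\label{basic}
The following hold in the symmetric model.
\begin{itemize}
\item[(i)] If $y$ lies on every path from $x$ to $A$, then $c(A,x)=e^{-2d(x,y)}c(A,y)$.
\item[(ii)] Let $Y$ be the function $Y_{A,x}$ of $\sigma_A$ defined by $\T$. For any tree $\T'$ and any point $z$ of $\T'$, there is a scalar $\tau$ with $\EE_{\T'}(Y\mid\sigma_z)=\tau\,\xi_{\sigma_z}$.
\item[(iii)] Suppose that $A$ and $B$ are disjoint and that every path from $A$ to $B$ passes through $a$ and then $b$. Then $Z=\ip{Y_{A,a}}{Y_{B,b}}$ satisfies $|Z|\leq q-1$ and
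$$\EE Z=\frac{e^{-d(a,b)}}{q-1}\,c(A,a)c(B,b),\qquad \EE Z^2\leq c(A,a)c(B,b).$$
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{transport}). For (ii), note that $Y$ commutes with permutations of the states. So its mean given $\sigma_z=s$ is invariant under the permutations that fix $s$, as well as being orthogonal to the constants. It is therefore a multiple of $\xi_s$, and by symmetry the multiple does not depend on $s$.

For (iii), we have $|\xi_s|^2=q-1$ and $\EE\ip{Y_{A,a}}{\xi_{\sigma_a}}=c(A,a)$. Thus $\tau=c(A,a)/(q-1)$ when $\T'=\T$ and $z=a$. Conditioning on $\sigma_a$ and $\sigma_b$ now gives $\EE Z$. Finally, $|Y_{A,a}|$ is invariant under permutations of the states. It is therefore independent of $\sigma_a$, and hence of $\sigma_B$. This gives $\EE Z^2\leq\EE|Y_{A,a}|^2\,\EE|Y_{B,b}|^2$.
\end{proof}

Given a design, let $X_t=\{x:k_x\geq t\}$ be the set of taxa observed at site $t$, and put
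$$c_t(A,x)=c(A\cap X_t,x),\qquad J(A,x)=\sum_{t\geq1}c_t(A,x)^2.$$
We write $c_t(v)$ and $J(v)$ when $(A,x)=(L_v,v)$.

We will use Bernstein's inequality in the following form. If the $Z_t$ are independent, $|Z_t|\leq q-1$ and $\sum_t\EE Z_t^2\leq4S$, then for $0<\delta\leq1$,
\begin{equation}\label{bern}
\PP\Big(\Big|\sum_t(Z_t-\EE Z_t)\Big|\geq\delta S\Big)\leq2e^{-\kappa\delta^2S}.
\end{equation}
All our tests use the tolerance $\eta=(1-e^{-f})/5$, for which $(1+2\eta)/(1-2\eta)<e^{f}$.

\section{The gap between testing and reconstruction}\label{results}

We begin with the separation, which holds for all the models above. From Section~\ref{secformula} onwards we work with the symmetric model.

\subsection{Reconstruction can require polynomially more data than testing}

\begin{theorem}\label{gap}
Fix an irreducible reversible rate matrix and $\beta<\frac12$, and let $g$ be sufficiently large. For all large $n$ there is a family of trees on $n$ leaves, with edge lengths in $\{g/2,g\}$, such that:
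\begin{itemize}
\item[(i)] each member is tested by a design of size at most $Cn\log n$;
\item[(ii)] every sequential reconstruction method that is accurate on the family has budget at least $n^{1+\beta}$.
\end{itemize}
Part (ii) holds even if the method may read the sites of each taxon in any order.
\end{theorem}

{\bf Remark:} The test must reject every other topology, inside the family or not. The reconstruction method is promised that the tree belongs to the family.

\medskip

The proof rests on two lemmas. The first shows that any error in a candidate tree is visible among a few clades that are close together in the candidate. It plays the part that the pendant-subtree lemma of \cite{ssm} plays for the random cluster model. A {\em local pair at} a node $v$ is a pair of vertices with disjoint clades, each lying one, two or three edges below $v$.

\begin{lemma}\label{witness}
Suppose that $\T$ and $\T'$ have different topologies. Then there are a node $v$ of $\T$ and vertices $a,a',b,b'$, any two of which form a local pair at $v$, such that:
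\begin{itemize}
\item[(i)] an edge of $\T'$ separates $L_a\cup L_{a'}$ from $L_b\cup L_{b'}$;
\item[(ii)] an edge of $\T$ separates $L_a\cup L_b$ from $L_{a'}\cup L_{b'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a lowest node $v$ for which $\T|L_v$ and $\T'|L_v$ differ as unrooted topologies, and suppose that no four vertices as required exist at $v$. Let $A$ and $B$ be the clades of the children of $v$. The two trees agree on $A$ and on $B$. Where they exist, write $A_1,A_2$ for the child clades of $A$, and $A_{i1},A_{i2}$ for those of $A_i$. The {\em pieces} of $A$ are the sets $A_{ij}$, together with any of $A,A_1,A_2$ that is a single leaf. They partition $A$. Use the same notation for $B$.

Suppose that $|A_1|\geq2$. Since the trees agree on $A$, some vertex $p$ of $\T'$ has $A_{11}$, $A_{12}$ and $A_2$ in its three different branches. We claim that
\begin{itemize}
\item[($*$)] the branch at $p$ that contains $A_{11}$ contains no whole piece of $B$.
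\end{itemize}
Indeed, if it contained the piece $B'$, then $\T'$ would separate $A_{11}\cup B'$ from $A_{12}\cup A_2$, while $\T$ separates $A_{11}\cup A_{12}$ from $B'\cup A_2$. This would give the four vertices. Statement ($*$) also holds with the indices permuted, and with $A$ and $B$ exchanged.

In fact this branch contains no leaf of $B$. Otherwise some piece of $B$ has leaves both inside and outside it. That piece is not a single leaf, so we may call it $B_{11}$, and $p$ lies in its span in $\T'$. Let $p'$ be the vertex of $\T'$ that has $B_{11},B_{12},B_2$ in different branches. The branch at $p'$ containing $B_{11}$ contains $p$, so it contains two of the three branches at $p$. It therefore contains $A_{11}$ or $A_{12}$, contrary to ($*$) with $A$ and $B$ exchanged.

The same applies to $A_{12}$, so $B$ lies in the third branch at $p$. Hence $A_1$ is the leaf set of a pendant subtree of $\T'|L_v$. Its rooted topology is the same as in $\T$, because the trees agree on $A$. This conclusion is trivial when $|A_1|=1$.

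Thus $A_1,A_2,B_1,B_2$ form common pendant subtrees of $\T|L_v$ and $\T'|L_v$. (If $A$ or $B$ is a single leaf, it replaces its two child clades in this list.) Since the two trees differ, there are four sets in the list, and the trees pair them differently. This again gives the four vertices, a contradiction.
\end{proof}

We apply the lemma as follows. Each local pair will have a statistic, with mean $\mu_{ab}>0$ under $\T$ and $\mu'_{ab}$ under $\T'$, such that the four vertices satisfy
\begin{equation}\label{four}
\mu'_{ab}\,\mu'_{a'b'}=\mu'_{ab'}\,\mu'_{a'b},\qquad
\mu_{ab}\,\mu_{a'b'}\geq e^{2f}\mu_{ab'}\,\mu_{a'b}.
\end{equation}
By the choice of $\eta$, one of these four pairs then has $|\mu'-\mu|>2\eta\mu$. We call it a {\em discrepant} pair.

Next we define the family $\F(n,h)$, for $2^h\leq n/2$. Take a caterpillar on $n-2^h$ leaves, rooted on a pendant edge at one end. Let $z_1,\ldots,z_N$ be the midpoints of its $N=n-2^h-3$ interior edges. Let $W$ be a complete rooted binary tree of height $h$ on the other leaves. Give every edge of the caterpillar and of $W$ length $g$. The member $\T_i$ of $\F(n,h)$ is obtained by joining the root of $W$ to $z_i$ by an edge of length $g$. For this family $f=g/2$.

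Let $U$ be the vector $Y_{A,z_i}$ in $\T_i$, where $A$ is the leaf set of $W$. It does not depend on $i$.

\begin{lemma}\label{haystack}
Let $\gamma=\EE|U|^2$, let $n$ be large, and consider a method that is accurate on $\F(n,h)$.
\begin{itemize}
\item[(i)] If it is sequential, its budget is at least $\kappa n/\gamma$.
\item[(ii)] If $|U|\leq u$ always, its budget is at least $\kappa n/u^2$, even if it may read sites in any order.
\item[(iii)] If it uses $k$ sites of every taxon, then $k\geq\kappa(\log n)/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\PP_i$ be the distribution of the data under $\T_i$. Let $\PP_0$ be their distribution when $W$ and the caterpillar evolve independently. By (\ref{combine}), for one site observed on $W$ and on a set $B$ of caterpillar leaves, the likelihood ratio of $\PP_i$ to $\PP_0$ is $1+\ip{U}{Y_{B,z_i}}$. This is at least $\kappa$, since all entries of $\exp(Rg)$ are positive.

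The spectral decomposition of $R$ gives, with $C_0=1/\min_s\pi_s$,
\begin{equation}\label{mix}
|\exp(Rl)_{ss'}/\pi_{s'}-1|\leq C_0e^{-l}.
\end{equation}
On each side of $z_i$, take the nearest caterpillar vertex that is adjacent to a leaf of $B$, if there is one. Let $l_i$ be the distance from $z_i$ to the nearer of these. By (\ref{combine}) and (\ref{mix}), the mean of $\xi_{\sigma_{z_i}}$ given the states at these vertices has norm at most $Ce^{-l_i}$. (For bounded $l_i$ this is trivial.) Since $Y_{B,z_i}$ is an average of such means, we have, for all $B$ and $\sigma_B$,
\begin{equation}\label{spread}
\sum_{i=1}^N|Y_{B,z_i}|^2\leq C\sum_{i=1}^Ne^{-2l_i}\leq C|B|.
\end{equation}

For (i), give the method all the data on $W$ free of charge, and condition on these data. Let $U^t$ be the value of $U$ at site $t$, and let $B_t$ be the set of caterpillar leaves that the method eventually reads at that site. Put $Z_{ti}=\ip{U^t}{Y^t_{B_t,z_i}}$, where the superscript indicates the site.

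The method's choices depend only on what it has read and on its own randomness. So the likelihood ratio of its transcript is $\prod_t(1+Z_{ti})$. For the same reason, under $\PP_0$ the vector $Y^t_{B_t,z_i}$ is the conditional mean of $\xi_{\sigma^t_{z_i}}$ given the transcript, and so $\EE_0Z_{ti}=0$. Let $D_i$ be the Kullback--Leibler divergence $D(\PP_0\|\PP_i)$ between the distributions of the transcript. We have $-\log(1+z)\leq-z+Cz^2$ when $1+z\geq\kappa$. Thus (\ref{spread}) gives
\begin{equation}\label{kl}
\sum_iD_i\leq C\,\EE_0\sum_{t,i}Z_{ti}^2\leq C\,\EE_0\sum_t|U^t|^2|B_t|\leq CM\Gamma,
\end{equation}
where $M$ is the budget and $\Gamma=\sup_k\frac1k\sum_{t\leq k}|U^t|^2$. The last step uses the fact that the sites read from each taxon form an initial segment.

By Pinsker's inequality, the conditional probability of success, averaged over $i$, is at most $1/N+\sqrt{CM\Gamma/N}$. The maximal inequality for averages of i.i.d.\ nonnegative variables gives $\PP(\Gamma>8\gamma)\leq\frac18$. Therefore
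$$\tfrac12<\tfrac18+\tfrac1N+\sqrt{CM\gamma/N},$$
which proves (i). For (ii), inequality (\ref{kl}) holds with $u^2$ in place of $\Gamma$, whichever sites are read.

For (iii), the divergence $D(\PP_i\|\PP_0)$ for one complete site is at most the corresponding $\chi^2$ divergence, which is at most $C\gamma$. So the mutual information between a uniformly chosen $i$ and the data is at most $Ck\gamma$. Fano's inequality gives $\frac12\log N\leq Ck\gamma+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Use $\F(n,h)$, where $h$ is the largest integer with $(4e^{4g})^h\leq n$.

{\em Part (i).} Fix a member $\T$. For each vertex $a$ choose a leaf $x(a)\in L_a$. If $a$ is not in $W$, choose it to be a caterpillar leaf at most two edges below $a$. Let $\phi$ satisfy $R\phi=-\phi$ and $|\phi|=1$. To a local pair $a,b$ assign the statistic $\phi(\sigma_{x(a)})\phi(\sigma_{x(b)})$. In any tree its mean is $e^{-l}$, where $l$ is the distance between the two leaves in that tree. So (\ref{four}) holds.

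Call a node {\em deep} if it is a non-leaf vertex of $W$, or one of the three nodes immediately above the root of $W$. There are $O(2^h)$ local pairs at deep nodes, and they have $\mu_{ab}\geq e^{-(2h+10)g}$. Average each of their statistics over $\lceil C_1(h+1)e^{4gh}\rceil$ sites. The $O(n)$ other local pairs have $\mu_{ab}\geq e^{-10g}$. Average each of their statistics over $\lceil C_1\log n\rceil$ sites. Return `true' if every average is within $\eta\mu_{ab}$ of $\mu_{ab}$.

By Hoeffding's inequality, in any tree an average over $t$ sites differs from its mean by $\eta\mu_{ab}$ or more with probability at most $2\exp(-\kappa t\mu_{ab}^2)$. For large $C_1$ these bounds sum to less than $\epsilon$. If no such deviation occurs, the rule accepts data from $\T$, and it rejects data from any other topology at a discrepant pair. Each statistic involves two leaves, so the design has size $O(n\log n+2^h(h+1)e^{4gh})=O(n\log n)$.

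{\em Part (ii).} Take $g$ with $4C_0e^{-g}\leq1$. By (\ref{transport}) and (\ref{mix}), moving a vector $Y$ up an edge of length $g$ multiplies its supremum norm by at most $C_0e^{-g}$. The vector at the top of a pendant edge has supremum norm at most $C_0e^{-g}\leq\frac14$. By (\ref{combine}), combining two vectors of supremum norm at most $u\leq\frac12$ gives one of supremum norm at most $2u/(1-u)\leq4u$. By induction, $|U|\leq(4C_0e^{-g})^h$. Lemma~\ref{haystack}(ii) now shows that the budget is at least $\kappa n^{1+\beta_g}$, where
$$\beta_g=\frac{2g-2\log(4C_0)}{4g+\log4}.$$
This exceeds $\beta$ when $g$ is large.
\end{proof}

\subsection{The sequence length required to test a given tree}\label{secformula}

Let $c_{(1)}\leq\cdots\leq c_{(2n-2)}$ be the values $c(v)$ at the vertices of $\T$, in increasing order.

\begin{theorem}\label{formula}
In the symmetric model, every tree $\T$ with edge lengths in $[f,g]$ satisfies
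$$k_{\rm test}(\T)\asymp\max_j\frac{\log(j+1)}{c_{(j)}^2}.$$
\end{theorem}

{\bf Remark:} The term $j=2n-2$ gives the $\log n$ lower bound of \cite{ssm}, now for every tree. Our lower bound uses only alternatives with edge lengths in $[f/2,2g]$.

\medskip

We prove both inequalities for general designs, since we will need them later.

\begin{lemma}\label{sufficient}
There is a constant $\kappa_0\in(0,1)$ with the following property. Take a design and a tree $\T$ with edge lengths in $[f,g]$. For each non-leaf node $v$ choose $t_v\geq1$, and put $s_v=t_v\min_ac_{t_v}(a)^2$, where $a$ ranges over the vertices one, two or three edges below $v$. If $\sum_ve^{-\kappa_0s_v}\leq\kappa_0$, then the design tests $\T$.
\end{lemma}

\begin{proof}
Fix $v$, and write $t=t_v$ and $A_a=L_a\cap X_t$. For a local pair $a,b$ at $v$, put
$$Z=\ip{Y_{A_a,a}}{Y_{A_b,b}},\qquad s=c(A_a,a)c(A_b,b).$$
The functions $Y$ are always those defined by $\T$. By Lemma~\ref{basic}(iii), the mean of $Z$ under $\T$ is $\mu_{ab}=e^{-d(a,b)}s/(q-1)\geq\kappa s$. Using sites $1,\ldots,t$, we make two checks: that the average of $Z$ is within $\eta\mu_{ab}$ of $\mu_{ab}$, and that the average of $Z^2$ is at most $2s$. We return `true' if all the checks at all nodes pass.

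Under $\T$, the probability that some check at $v$ fails is at most $Ce^{-\kappa s_v}$. This follows from (\ref{bern}) and from Chernoff's bound for the bounded variable $Z^2$.

Now let $\T'$ have a different topology, and take $v,a,a',b,b'$ from Lemma~\ref{witness}. Condition on the state at a point of the separating edge of $\T'$. Lemma~\ref{basic}(ii) gives $\mu'_{xy}=(q-1)\tau_x\tau_y$ for $x\in\{a,a'\}$ and $y\in\{b,b'\}$. This proves the equality in (\ref{four}). The inequality follows from the formula for $\mu_{ab}$ and Lemma~\ref{witness}(ii).

Consider a discrepant pair. If $\EE_{\T'}Z^2>4s$, its second check passes with probability at most $e^{-\kappa ts}$, by Chernoff's bound. Otherwise its first check passes with probability at most $2e^{-\kappa ts}$, by (\ref{bern}). Since $ts\geq s_v$, both kinds of error have probability at most $\epsilon$ when $\kappa_0$ is small.
\end{proof}

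The next proof uses the second-moment argument of \cite{ssm}. The new ingredient is a change of topology whose effect on the data cancels to first order.

\begin{lemma}\label{necessary}
Suppose that a design tests a tree $\T$ with edge lengths in $[f,g]$. Then any $j$ vertices of $\T$ include one with $J(v)\geq\kappa\log(j+1)$.
\end{lemma}

\begin{proof}
Let $V$ be a set of $j$ vertices with $J(v)\leq u$. By Lemma~\ref{basic}(i), their children have $J\leq e^{4g}u$. Among the members of $V$ and their children, let $V'$ consist of those with no other one below them. Every leaf in $V$ belongs to $V'$, and every other member of $V$ is the last common ancestor of two members of $V'$. Hence $j\leq2|V'|-1$. The members of $V'$ have disjoint clades. So either at least $j/4$ of these clades have three or more leaves, or at least $j/4$ have one or two leaves. In the second case, at least $j/4$ leaves have $k_x\leq Cu$.

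In each case we construct $r\geq j/4$ alternatives to $\T$, and reveal some extra states whose distribution is the same under all of them and under $\T$. Under $\T$, given the extra states, the likelihood ratios $\Lambda_1,\ldots,\Lambda_r$ of the alternatives will be independent, with mean $1$ and second moment at most $e^{Cu}$. A test distinguishes $\T$ from the uniform mixture of the alternatives, so
$$2(1-2\epsilon)\leq\EE\Big|\frac1r\sum_i\Lambda_i-1\Big|\leq\sqrt{\frac{e^{Cu}-1}{r}}.$$
This gives $u\geq\kappa\log(j+1)$, as required.

{\em Case 1: large clades.} Reveal the states at the vertices of $V'$. Suppose that $v\in V'$ has children $w$ and $z$, and that $w$ has children $x$ and $y$. Rearrange the top of this clade so that $v$ has children $y$ and $w'$, and $w'$ has children $x$ and $z$. Give the edge $vw'$ length $f/2$, and choose the other three new lengths so that $d(v,x)$, $d(v,y)$ and $d(v,z)$ are unchanged. This alters the topology, and all lengths lie in $[f/2,2g]$. Different vertices $v$ give conditionally independent likelihood ratios.

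Fix a site $t$ and its data below $v$. Let $Y_x,Y_y,Y_z$ be the vectors that the observed leaves of $L_x,L_y,L_z$ give at $x,y,z$. Given $\sigma_v=s$, the density of these data relative to the product of their three marginal distributions is
$$\Delta=\EE\big[(1+Y_x(\sigma_x))(1+Y_y(\sigma_y))(1+Y_z(\sigma_z))\mid\sigma_v=s\big].$$
Here the three vectors are held fixed, and only $\sigma_x,\sigma_y,\sigma_z$ are averaged. In $\T$ we have $\Delta\geq(1-e^{-f})^3$, as we see by considering the event that the state is redrawn on each of the edges above $x,y,z$.

Let $\Delta'$ be the density for the alternative, and expand both products. The constant terms agree. So do the linear terms, such as $e^{-d(v,x)}Y_x(s)$. Thus
$$|\Delta'-\Delta|\leq C\big(|Y_x||Y_y|+|Y_x||Y_z|+|Y_y||Y_z|\big).$$
The mean of $(\Delta'-\Delta)^2/\Delta$ under the product distribution is therefore at most $Cc_t(v)^2$, by Lemma~\ref{basic}(i). Multiplying over sites, the second moment of the likelihood ratio is at most $\prod_t(1+Cc_t(v)^2)\leq e^{Cu}$.

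{\em Case 2: short sequences.} Reveal the states at all interior vertices and edge midpoints of $\T$. For a leaf $x$ with $k_x\leq Cu$, choose an edge that is not incident with the neighbour of $x$. Move $x$ so that it hangs from the midpoint of that edge by an edge of length $f$. Data from this alternative can be generated by running the process on $\T$ and then redrawing only $\sigma_x$, from the state at the chosen midpoint. Given the revealed states, the leaves are independent. Each of the $k_x$ sites contributes a factor of at most $C$ to the likelihood ratio, so its second moment is at most $e^{Cu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{formula}]
For the constant design $k$ we have $J(v)=kc(v)^2$. So the lower bound follows by applying Lemma~\ref{necessary} to the $j$ vertices with least $c(v)$.

For the upper bound, let $k$ be at least $C_1$ times the maximum, and take $t_v=k$ in Lemma~\ref{sufficient}. Then $s_v\geq C_1\log(j+1)$, where $j$ is the rank of the vertex that attains the minimum defining $s_v$. Each rank occurs for at most three nodes. So the sum in Lemma~\ref{sufficient} is at most $3\sum_{j\geq1}(j+1)^{-\kappa_0C_1}$, which is less than $\kappa_0$ for large $C_1$.
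\end{proof}

\subsection{A gap occurs everywhere beyond the ancestral threshold}

Let $\gamma_h(g)$ be the information $c$ at the root of the complete binary tree of height $h$ whose edges have length $g$. It is positive, and non-increasing in $h$. The {\em ancestral threshold} of the symmetric model is
$$g_q=\sup\{g:\gamma_h(g)\not\to0\}.$$
It is known that $\frac12\log2\leq g_q\leq\log2$, and that $g_2=\frac12\log2$; see \cite{ekps, mrs}. We use only the first inequality, which is the Kesten--Stigum bound \cite{ks}.

\begin{theorem}\label{threshold}
In the symmetric model, let $g>g_q$ and put $\alpha=2g/\log2-1>0$. For all large $n$, each of the following holds for some family of trees with edge lengths in $\{g/2,g\}$.
\begin{itemize}
\item[(i)] Each member is tested by a design of size at most $Cn\log n$, but every sequential method that is accurate on the family has budget at least $\kappa n^{1+\alpha/(2\alpha+1)}$.
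\item[(ii)] Each member has $k_{\rm test}\leq C\log n$, but every method that is accurate on the family and uses sequences of equal length needs at least $\kappa(\log n)^{3/2}$ sites.
\end{itemize}
\end{theorem}

We need the following standard linearization (compare \cite{sly}).

\begin{lemma}\label{decay}
If $g>g_q$, then $\gamma_h(g)\asymp2^{-\alpha h}$.
\end{lemma}

\begin{proof}
By (\ref{combine}), $\gamma_{h+1}$ is the mean of $|U+V+UV-w|^2/(1+w)$, where $U$ and $V$ are now independent. They are bounded, with mean zero and $\EE|U|^2=\EE|V|^2=e^{-2g}\gamma_h$. Also $1+w\geq1-e^{-g}$. Write $1/(1+w)=1-w+O(w^2)$ and expand. Apart from $|U|^2+|V|^2$, each term is either linear in one of $U,V$, and so has mean zero, or is $O(|U|^2|V|^2)$. Since $2e^{-2g}=2^{-\alpha}$, this gives
$$\gamma_{h+1}=2^{-\alpha}\gamma_h(1+O(\gamma_h)).$$
As $\gamma_h\to0$ and $\alpha>0$, the sequence eventually decays geometrically. Hence $\sum_h\gamma_h<\infty$, and $2^{\alpha h}\gamma_h$ has a positive finite limit.
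\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Fix a member of $\F(n,h)$, and define deep nodes as in the proof of Theorem~\ref{gap}. Put $k_0=\lceil C_1\log n\rceil$ and $k_1=k_0+\lceil C_14^{\alpha h}\rceil$. Give $k_1$ sites to the leaves of $W$ and to the $O(1)$ caterpillar leaves that lie at most five edges below a deep node. Give $k_0$ sites to all other leaves. In Lemma~\ref{sufficient}, take $t_v=k_1$ at deep nodes and $t_v=k_0$ elsewhere.

A node that is not deep has $s_v\geq\kappa C_1\log n$. By Lemma~\ref{decay}, the $2^i$ vertices at depth $i<h$ in $W$ have $s_v\geq\kappa C_14^{\alpha i}$, and the three other deep nodes have $s_v\geq\kappa C_1$. So the sum in Lemma~\ref{sufficient} is at most
$$n^{1-\kappa C_1}+4\sum_{i\geq0}2^i\exp(-\kappa C_14^{\alpha i}).$$
This is less than $\kappa_0$ for large $C_1$, and the design then tests the tree. Its size is $O(n\log n+2^{(1+2\alpha)h})$, and its largest entry is $k_1$.

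In Lemma~\ref{haystack} we have $\gamma\asymp2^{-\alpha h}$. For (i), take the largest $h$ with $2^{(1+2\alpha)h}\leq n$ and apply Lemma~\ref{haystack}(i). For (ii), take the largest $h$ with $4^{\alpha h}\leq\log n$ and apply Lemma~\ref{haystack}(iii).
\end{proof}

\subsection{A tree that can be tested can be found at bounded extra cost}

Call a tree {\em discretized} if its edge lengths lie in $\{f,2f,\ldots,g\}$, where $g$ is a multiple of $f$. An assumption of this kind is also made in \cite{dmr, rs}.

\begin{theorem}\label{converse}
The following hold in the symmetric model.
\begin{itemize}
\item[(i)] For all $n$ and $M$, there is a sequential method with budget $CM\sqrt n\log n$ that is accurate on all discretized trees that are tested by some design of size at most $M$.
\item[(ii)] For all $n$ and $k$, there is a method using at most $Ck\sqrt{\log n}$ sites of each taxon that is accurate on all discretized trees with $k_{\rm test}\leq k$.
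\end{itemize}
\end{theorem}

{\bf Remark:} The method in (i) is not told which design tests the tree. Theorem~\ref{gap} shows that no exponent smaller than $\frac12$ works in (i) for all $f$ and $g$. Theorem~\ref{threshold}(ii) shows that the factor in (ii) is sharp when $g=2f>g_q$.

\medskip

We need three lemmas. The first explains the square roots. Two weak signals can be compared once each sequence has been extended to a multiple of the geometric mean of its own length and the greatest length.

\begin{lemma}\label{stretch}
Let $\kk$ be a design with all entries at most the integer $k^*$, and let $\lambda\geq1$. Define the {\em stretched} design by $k'_x=\lceil\lambda\sqrt{k^*k_x}\,\rceil$. If $J$ refers to $\kk$ and $c'_t$ to $\kk'$, then
$$\sum_tc'_t(A,a)\,c'_t(B,b)\geq\lambda\sqrt{J(A,a)J(B,b)}.$$
\end{lemma}

\begin{proof}
For $1\leq i\leq k^*$ put $p_i=c_i(A,a)-c_{i+1}(A,a)\geq0$, and define $r_i$ in the same way from $(B,b)$. Then $c_t(A,a)=\sum_ip_i{\bf 1}[t\leq i]$. The triangle inequality in $\ell^2$ gives $\sqrt{J(A,a)}\leq\sum_ip_i\sqrt i$.

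Let $t_i=\lceil\lambda\sqrt{k^*i}\,\rceil$. The stretched design reveals all of $X_i$ at every site $t\leq t_i$. So $c'_t(A,a)\geq\sum_ip_i{\bf 1}[t\leq t_i]$, and likewise for $B$. The sum in the lemma is therefore at least
$$\sum_{i,j}p_ir_j\min(t_i,t_j)\geq\lambda\sum_{i,j}p_ir_j\sqrt{ij}\geq\lambda\sqrt{J(A,a)J(B,b)}.\qedhere$$
\end{proof}

Our method grows a forest by joining disjoint subtrees, as do the methods of \cite{dmr} and, especially, \cite{mhr}. Here the subtrees may carry arbitrarily little ancestral signal, so the order of the joins matters.

A {\em forest} is a partition of $X$ into {\em blocks} whose spans in $\T$ are disjoint, such that every edge of $\T|K$ has length at most $3g$, for every block $K$. The {\em bridge} between two blocks is the shortest path between their spans. It is {\em free} if it meets no other span. Because $\T$ is binary, the end of a bridge in $K$ lies in the interior of an edge of $\T|K$, unless $K$ is a single leaf.

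Suppose that $\T$ is discretized and that the weighted trees $\T|K$ are known. A {\em port} of $K$ is a point in the interior of an edge of $\T|K$ whose distances from the ends of that edge are multiples of $f$. If $K$ is a single leaf, that leaf is its port. Every end of a bridge is a port.

Each port $x$ has at most four {\em landmarks}. If $K=\{x\}$, the only landmark is $x$. Otherwise, consider each end of the edge of $\T|K$ that contains $x$. If the end is a leaf, it is a landmark. If not, its two neighbours in $\T|K$ away from $x$ are landmarks. For a landmark $a$, let $K_a$ be the set of leaves of $K$ at or beyond $a$, as seen from $x$.

A {\em proposal} $(x,y,\ell)$ consists of ports $x$ and $y$ of two different blocks $K$ and $K'$, and a length $\ell\in\{f,2f,\ldots,6g\}$. It is {\em correct} if the bridge between $K$ and $K'$ has ends $x,y$ and length $\ell$.

\begin{lemma}\label{check}
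For any design and any proposal, one can decide whether the proposal is correct with error probability at most $Ce^{-\kappa S}$. Here $S$ is the minimum of $S_{ab}=\sum_tc_t(K_a,a)c_t(K'_b,b)$ over the landmarks $a$ of $x$ and $b$ of $y$.
\end{lemma}

\begin{proof}
For each pair of landmarks, compute
$$Z_{ab}=\sum_t\ip{Y^t_{K_a\cap X_t,a}}{Y^t_{K'_b\cap X_t,b}},\qquad
\mu_{ab}=\frac{e^{-(d(a,x)+\ell+d(y,b))}}{q-1}\,S_{ab}\geq\kappa S_{ab}.$$
This requires only the data, $\T|K$ and $\T|K'$. Accept the proposal if $|Z_{ab}-\mu_{ab}|\leq\eta\mu_{ab}$ for all pairs.

Let the true bridge have ends $x^*$ and $y^*$. Call the landmark $a$ {\em clean} if $K$ is a single leaf or $x^*$ is outside the span of $K_a$, and similarly for $b$. Every port has a clean landmark, since the spans of the sets $K_a$ are disjoint. Lemma~\ref{basic}(iii) applies to a pair of clean landmarks. It shows that (\ref{bern}) holds with $S_{ab}$, and that
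$$\EE Z_{ab}=e^{-\delta_{ab}}\mu_{ab},\qquad\delta_{ab}=d(a,b)-d(a,x)-\ell-d(y,b).$$
Note that $\delta_{ab}$ is a multiple of $f$. If the proposal is correct, all landmarks are clean and all $\delta_{ab}$ vanish, so (\ref{bern}) bounds the probability of rejection.

If it is incorrect, we claim that some clean pair has $\delta_{ab}\neq0$. This is clear if only $\ell$ is wrong. So suppose, without loss of generality, that $x\neq x^*$. A landmark $a$ on the side of $x$ away from $x^*$ is clean, and satisfies $d(a,x^*)-d(a,x)=d(x,x^*)$. There is also a clean landmark $a'$ on the side towards $x^*$, and it satisfies $d(a',x^*)-d(a',x)<d(x,x^*)$. For any clean $b$ we then have $\delta_{ab}\neq\delta_{a'b}$, which proves the claim.

For a clean pair with $\delta_{ab}\neq0$ we have $|\EE Z_{ab}-\mu_{ab}|\geq5\eta\mu_{ab}$. So (\ref{bern}) bounds the probability of acceptance.
\end{proof}

A block may omit most of the leaves that lie near a given port, and may then carry much less signal there than $\T$ does. The third lemma shows that many bridges avoid this difficulty. A vertex $v$ {\em anchors} the end $x$ of a bridge in the block $K$ if $L_v\subseteq K$, $d(x,v)\leq4g$, and $x$ is not strictly below $v$. In that case Lemma~\ref{basic}(i) gives, for every design,
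\begin{equation}\label{anchor}
J(K,x)\geq e^{-16g}J(v).
\end{equation}

\begin{lemma}\label{many}
In a discretized tree, a forest with $m\geq2$ blocks has at least $\kappa m$ free bridges of length at most $3g$ with both ends anchored.
\end{lemma}

\begin{proof}
Call such bridges {\em suitable}. Call a node {\em mixed} if its clade is not contained in one block. The mixed nodes form a subtree containing the root. Say that $r$ of them have no mixed child, so that $r-1$ have two mixed children. If a node is not mixed, then it and everything below it lie in a single span.

Let $v$ be mixed, with children $a,b$ that are not. Then $L_a$ and $L_b$ lie in different blocks. The bridge between these blocks is part of the path $a,v,b$, and its ends are anchored by $a$ and $b$. A third span containing $v$ would have to contain $a$ or $b$, so the bridge is free. This gives $r$ distinct suitable bridges.

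At least $m-1$ edges are {\em uncovered}, meaning that they lie in no span. The upper end $v_0$ of an uncovered edge is mixed. Put $j_0=3g/f+1$. For all but $Cr$ uncovered edges, $v_0$ is not the root, and it starts a descending path $v_0,v_1,\ldots,v_{j_0}$ of mixed vertices that each have exactly one mixed child. Consider such an edge, and let $a_j$ be the child of $v_j$ that is not mixed.

For $i=0,1$, put $w_i=v_i$ if $v_i$ lies in a span, and $w_i=a_i$ otherwise. We claim that a bridge ending at $w_i$ is anchored there. If $w_i=a_i$, it is its own anchor. Otherwise let $v_i$ lie in the span of $K$. Suppose that this span contains no edge $v_ja_j$ with $j\geq i$ and $d(v_i,v_j)\leq3g$. A span cannot end at an interior vertex, so it continues down the mixed path, without branching, for a distance greater than $3g$. This contradicts the definition of a forest. Hence the span contains such an edge $v_ja_j$. Then $L_{a_j}\subseteq K$, and $a_j$ is an anchor.

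If $v_0v_1$ is uncovered, then the path from $w_0$ to $w_1$ has at most three edges. All of them are uncovered, and its interior vertices lie in no span. It is thus a suitable bridge, and it contains every uncovered edge whose upper end is $v_0$. If $v_0v_1$ is covered, then $w_0=v_0$ and our uncovered edge is $v_0a_0$, which is itself a suitable bridge.

The number of suitable bridges is therefore at least $\max\{r,(m-1-Cr)/3\}\geq\kappa m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
In (i), let $\D$ be the set of all designs of size at most $M$; we may assume that $M\geq n$. In (ii), let $\D$ contain only the constant design $k$. Let $k^*$ be the maximum of $\lceil\log n\rceil$ and all entries of designs in $\D$. Put $\lambda=C_1\sqrt{\log n}$. The constant $\kappa_1$ below is chosen small, and $C_1$ is then chosen large.

{\em The method.} We maintain a forest, the weighted trees of its blocks, and a design $\bar\kk$. Initially the blocks are single leaves and $\bar k_x=\lceil\log n\rceil$. While there are $m\geq2$ blocks, carry out the following round.
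\begin{enumerate}
\item Extend the sequences to the stretched version of $\bar\kk$, and decide every proposal by Lemma~\ref{check}.
\item Call a free bridge of length at most $3g$ {\em good} for $\kk\in\D$ if, under $\kk$, both its ends satisfy $J(K,x)\geq\kappa_1\log m$. Choose $\kk\in\D$, and a set of pairwise disjoint bridges that are good for $\kk$, so that this set is as large as possible. Break ties by a fixed rule.
\item Join blocks along the chosen bridges. Replace $\bar\kk$ by the entrywise maximum of $\bar\kk$ and $\kk$.
\end{enumerate}
The method gives up if its decisions are inconsistent, if it finds no good bridge, or if it is about to exceed its budget.

Suppose that the decisions in Step 1 are right. Then Step 2 needs no further data. Indeed, if some blocks are pairwise within distance $6g$, we know all distances between their leaves, and these determine the weighted tree that they span \cite{sem}. A bridge of length at most $3g$ can meet a third span, or another such bridge, only if all the blocks involved are pairwise within distance $6g$. So we can tell which of these bridges are free, and which are disjoint. Also $J(K,x)$ is determined by $\T|K$ and the design.

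After Step 3 the spans are still disjoint, and the new weighted trees are known. Every edge of every $\T|K$ is part of a single bridge added in some round, so it has length at most $3g$. Thus we again have a forest.

Fix a discretized tree $\T$ that is tested by some $\kk^\circ\in\D$. The {\em ideal run} is the one in which every decision is right. It depends only on $\T$, so the sites can be reused from round to round: it suffices to bound the probability that any decision occurring in the ideal run is made wrongly.

{\em Progress.} Consider a round of the ideal run with $m$ blocks. Take the bridges supplied by Lemma~\ref{many}, and fix an anchor for each end. A ball of bounded radius in $\T$ has at most $C$ vertices. So each vertex anchors at most $C$ of these bridges, and each bridge meets at most $C$ others.

Discard the bridges anchored at any of the $j=\lfloor\kappa'm\rfloor$ vertices with least $J(v)$ under $\kk^\circ$. For a small constant $\kappa'$, at least half of the bridges remain. By Lemma~\ref{necessary}, their anchors have $J(v)\geq\kappa\log(j+2)\geq\kappa\log m$. By (\ref{anchor}), these bridges are good for $\kk^\circ$ if $\kappa_1$ is small. At least $\kappa m$ of them can be chosen pairwise disjoint. Each round therefore removes a fixed proportion of the blocks, and the ideal run returns $\T$ after at most $C\log n$ rounds.

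{\em Probability of error.} Give each added bridge a {\em label}, namely the number of blocks in the round in which it was added. Let $a$ be a landmark of a port $x$ of $K$, where $|K|\geq2$. The last edge of $\T|K$ on the way from $x$ to $a$ is part of an added bridge, and we give $a$ the label $\nu$ of that bridge. The set $K_a$ contains one of the two blocks that this bridge joined, and $a$ lies on the bridge. By goodness and Lemma~\ref{basic}(i), under the current design $\bar\kk$,
\begin{equation}\label{label}
J(K_a,a)\geq\kappa\log\nu.
\end{equation}
If $K$ is a single leaf, give its landmark the label $n$. Then (\ref{label}) holds by the initial choice of $\bar\kk$.

Label each port by the least label of its landmarks, and each proposal by the greater label of its two ports. All labels lie between $2$ and $n$. For a proposal with label $\nu$, Lemma~\ref{stretch} and (\ref{label}) give
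$$S\geq\kappa C_1\sqrt{\log n\cdot\log\nu\cdot\log2}\geq\kappa C_1\log\nu.$$
By Lemma~\ref{check}, it is decided wrongly with probability at most $C\nu^{-\kappa C_1}$.

Fewer than $\nu$ bridges have label at most $\nu$, because each bridge reduces the number of blocks by one. For $\nu<n$, a port with label at most $\nu$ lies within distance $3g$ of one of these bridges. Thus each round has at most $C\nu$ such ports, and this bound is also true for $\nu=n$. So each round has at most $C\nu^2$ proposals with label $\nu$. They occur only in rounds with at most $\nu$ blocks, and there are at most $\nu$ such rounds. The total probability of error is therefore at most
$$C\sum_{\nu\geq2}\nu^{3-\kappa C_1},$$
which is less than $\epsilon$ for large $C_1$.

{\em Cost.} In (ii), Lemma~\ref{necessary} gives $k\geq\kappa\log n$, so $k^*\leq Ck$. No sequence is longer than $\lceil\lambda k^*\rceil\leq Ck\sqrt{\log n}$.

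In (i), we have $k^*\leq M$. The final design $\bar\kk$ has size at most $CM\log n$, since each round adds at most $M$. By the Cauchy--Schwarz inequality, the number of states read is at most
$$n+\lambda\sqrt{M}\sum_x\sqrt{\bar k_x}\leq n+\lambda\sqrt M\sqrt{CnM\log n}\leq CM\sqrt n\log n.\qedhere$$
\end{proof}

\subsection{A sequential test with $O(1)$ sites per taxon below the threshold}

So far, each test has fixed its sequence lengths in advance. If the test is sequential too, a gap appears even when edges are short.

\begin{theorem}\label{sequential}
In the symmetric model with $g<g_q$, every tree with edge lengths in $[f,g]$ has a sequential test with budget $Cn$. Every sequential reconstruction method that is accurate on all these trees has budget at least $\kappa n\log n$.
\end{theorem}

The test stops each local check as soon as it passes, an idea familiar from computing with noisy queries \cite{frpu}. We must also make the checks use few leaves.

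\begin{proof}
Choose $g'>g$ with $\inf_h\gamma_h(g')>0$, and put $\rho=e^{-(g'-g)}$. Fix a vertex $a$. Mark each edge below $a$ independently, with probability $1-e^{-(g'-l)}$ if its length is $l$. Let $A$ be the set of leaves in $L_a$ that are joined to $a$ by unmarked paths.

If we redraw the state on every marked edge, we obtain the process in which all edges below $a$ have length $g'$. We can continue this process below the leaves to obtain a complete binary tree of some height $h$. The leaf states of that tree can be simulated from the marks and $\sigma_A$. Hence, averaging over the marks,
$$\EE\,c(A,a)\geq\gamma_h(g')\geq\kappa,\qquad\EE|A|\leq w_a:=\sum_{x\in L_a}\rho^{\,n(a,x)},$$
where $n(a,x)$ is the number of edges from $a$ to $x$. Since $c\leq q-1$, Markov's inequality yields a fixed set $A_a\subseteq L_a$ with $c(A_a,a)\geq\kappa$ and $|A_a|\leq Cw_a$. Moreover, $\sum_aw_a\leq n/(1-\rho)$.

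Use these sets $A_a$ in the checks from the proof of Lemma~\ref{sufficient}. That proof shows that, with $t$ sites, the checks at any node fail under $\T$ with probability at most $Ce^{-\kappa t}$. It also shows that, for any tree of another topology, there is a node at which they all pass with probability at most $Ce^{-\kappa t}$, for every $t$.

At each node, run the checks with $t=t_0,t_0+1,\ldots$ until they all pass. Return `true' if this happens at every node before the budget is exhausted. For a large constant $t_0$, another topology is accepted with probability at most $\sum_{t\geq t_0}Ce^{-\kappa t}\leq\epsilon$. Under $\T$, the expected number of states required is at most $C\sum_a|A_a|\leq Cn$. By Markov's inequality, a budget of $Cn$ suffices with probability at least $1-\epsilon$.

Finally, a deterministic method with budget $M$ has at most $q^M$ possible outputs. Its average probability of success over the $(2n-5)!!$ topologies is therefore at most $q^M/(2n-5)!!$. By averaging, the same is true of randomized methods. Accuracy thus requires $M\geq\kappa n\log n$.
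\end{proof}

\section{Concluding comments}

Theorem~\ref{sequential} is consistent with the $\log n$ lower bound of \cite{ssm}. When $n$ local checks are made, a few of them look wrong by chance until about $\log n$ sites have been read. A fixed design must provide for this everywhere, whereas a sequential test pays only where it happens. Measured by average sequence length, symmetric models below the threshold thus show the same contrast, $O(1)$ against $\log n$, that \cite{ssm} found for the random cluster model.

Beyond the threshold, testing can itself be expensive. Join two complete binary trees of equal height by an edge, and give all edges length $g>g_q$. Theorem~\ref{formula} and Lemma~\ref{decay} then give $k_{\rm test}\asymp n^{2\alpha}$. Our separating examples are of a different kind: the weak clade is small enough to be tested cheaply, but it has many possible positions.

Several questions remain. For a fixed $g=2f>g_q$, our bounds place the exponent of the largest gap in total sequence between $\alpha/(2\alpha+1)$ and $\frac12$, and we have not determined it. We have proved Theorem~\ref{converse} only for symmetric models, for discretized edge lengths, and for tests whose design is fixed in advance. We also make no claim about the running time of its method, which searches over designs. It would be interesting to know whether the same budget can be achieved in polynomial time.

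\end{document}
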